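# CALIBRATING POLICY COVERS WITH ONE SYMMETRIC INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program on observed event frequencies can turn a policy cover into a good sampling distribution, even when the latent-state decoder is unknown. This is the learned-mixture coverage theorem of Anonymous (2027) for zero-sum Block games. We give a shorter, elementary proof. Frequencies and probabilities are compared through a symmetric relation, so a single one-line inequality shows both that the program has a good solution and that every accepted solution covers the latent states. Clipping the target occupancy then gives all moment bounds at once. The proof uses neither Bernstein's inequality nor a case distinction for rare states. The assumptions, program, tolerances, sample count, and confidence level are unchanged. The coverage coefficient improves from $5RJ$ to $2RJ$, and the remainder from $2S\eta$ to $6S\eta/5$. We also give a self-contained derivation of the Nash guarantees.

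## 1 INTRODUCTION

Calibration passes between two tables. One lists the probabilities with which library policies reach observable events, and the other lists the measured frequencies. Good mixture weights are known to exist for the first table, but the learner optimizes over the second. An analysis must carry the unknown good weights to the data and carry the computed weights back.

Anonymous (2027), hereafter *the source paper*, introduced this calibration procedure. Its main result is the learned-mixture coverage theorem, stated as Theorem 2 and in full as Theorem 9. We study how little is needed to prove it. Two features of the original argument account for most of its calculations.

The first is asymmetry. Bernstein's inequality is linearized to bound the estimation error in terms of the true probability. The two tables then play different roles, and each direction needs its own calculation. We bound each table by the other in the same form. The two directions become one statement.

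The second is the conversion of an additive error into a density ratio. This requires setting aside hard-to-reach states and absorbing the error on the others. We keep the additive error and read it as the mass lost when an occupancy is clipped.

We establish three results:

- **A short proof of learned-mixture coverage.** One transfer inequality, used twice, and one use of Hölder's inequality give the theorem with smaller constants. The only tail bound needed is Markov's inequality. Section 3 contains the entire proof.
- **The Nash guarantees from the same tail bound.** The source paper's episode bounds follow for both real-successor and model-based fitting.
- **Two refinements.** The proof recovers the reachability-sensitive remainder. A third use of the transfer inequality allows a decoder class that omits the true decoder.

No result of the source paper is assumed.

## 2 Setting: Block games and the calibration program

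**Game and emissions.** The game has $H$ stages and $J=AB$ joint actions $j=(a,b)$. The observation $S_h$ has latent state $Z_h=\phi^\star(S_h)\in[S]$. The unknown decoder $\phi^\star$ lies in a known, evaluable class $\Phi$ of size $F$. Emissions are common to all policies: given $Z_h=z$, the observation has law $O_h(\cdot\mid z)$. A centralized policy $\omega$ with latent occupancy $p_h^\omega(z)=\Pr_\omega(Z_h=z)$ therefore has observation–action law

$$\mu_h^\omega(\mathrm ds,j)=\sum_z p_h^\omega(z)\,O_h(\mathrm ds\mid z)\,\omega_h(j\mid s).$$

Put $v_h(z)=\sup_\omega p_h^\omega(z)$.

**Libraries and event tables.** Stage $h$ has a library $\psi_{h,1},\dots,\psi_{h,M_h}$ with $M_h\le M$. For $\phi\in\Phi$ and $z\in[S]$, define the *row*

$$D_h(\phi,z)=\big(\Pr\nolimits_{\psi_{h,i}}\{\phi(S_h)=z\}\big)_{i\le M_h}.$$

Write $\max x$ for the largest coordinate of a vector $x$, and $\Delta_m$ for the probability simplex. We condition on the libraries and make the source paper's two assumptions. The libraries are $(1,\eta)$ covers, with $\eta>0$:

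$$v_h(z)\le \max D_h(\phi^\star,z)+\eta\qquad\text{for all }h,z.\tag{1}$$

They also have a known coverage factor $R\ge1$, meaning that at each stage some unknown $w_h^\circ\in\Delta_{M_h}$ satisfies

$$R^{-1}\max D_h(\phi,z)\le w_h^\circ\cdot D_h(\phi,z)\qquad\text{for all }\phi,z.\tag{2}$$

The choice $R=\min\{M,S\}$ is always valid (Appendix A.1).

**The program.** Given $\delta_{\mathrm w}\in(0,1)$, set

$$\beta=\frac{\eta}{64R},\qquad L_{\mathrm{cal}}=\log\frac{2HMFS}{\delta_{\mathrm w}},\qquad n_{\mathrm{cal}}=\left\lceil\frac{5L_{\mathrm{cal}}}{\beta}\right\rceil=\left\lceil\frac{320RL_{\mathrm{cal}}}{\eta}\right\rceil.$$

Run each library member for $n_{\mathrm{cal}}$ independent episodes, and let $\widehat D_h(\phi,z)$ be the resulting row of frequencies. At each stage, maximize $t\in[0,1]$ over $w\in\Delta_{M_h}$ subject to

$$t\max\widehat D_h(\phi,z)\le w\cdot\widehat D_h(\phi,z)+2\beta\qquad\text{for all }\phi,z.\tag{3}$$

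Call $(w,t)$ *admissible* if $w\in\Delta_{M_h}$, $0.7/R\le t\le1$, and (3) holds with slack $3\beta$. These are the source paper's numerical tolerances.

The weights $w$ give latent occupancy $q_h(z)=w\cdot D_h(\phi^\star,z)$. Following this mixture by a uniform joint action gives the sampling law

$$\rho_h(\mathrm ds,j)=\frac1J\sum_z q_h(z)\,O_h(\mathrm ds\mid z).$$

## 3 SYMMETRIC ANALYSIS OF CALIBRATION

### 3.1 CLOSE ROWS SATISFY NEARLY THE SAME CONSTRAINTS

For $\theta\in[0,1]$ and $\beta\ge0$, call two vectors $x,y$ *$(\theta,\beta)$-close* if

$$\theta x_i\le y_i+\beta\quad\text{and}\quad\theta y_i\le x_i+\beta\qquad\text{for every }i.$$

This relation is symmetric in $x$ and $y$.

**Lemma 1** (Transfer). *Let $x,y\in[0,1]^m$ be $(\theta,\beta)$-close. For all $w\in\Delta_m$, $t\in[0,1]$, and $\sigma\ge0$,*

$$t\max x\le w\cdot x+\sigma\quad\Longrightarrow\quad\theta^2t\max y\le w\cdot y+\sigma+2\beta.$$

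*Proof.* Closeness gives $\theta\max y\le\max x+\beta$ and $\theta\,w\cdot x\le w\cdot y+\beta$. Since $\theta,t\le1$,

$$\theta^2t\max y\;\le\;\theta t\max x+\beta\;\le\;\theta\,w\cdot x+\sigma+\beta\;\le\;w\cdot y+\sigma+2\beta.\qquad\square$$

### 3.2 FREQUENCIES ARE CLOSE TO PROBABILITIES

Let $U_1,\dots,U_n$ be independent copies of $U$. Markov's inequality for $\exp\sum_iU_i$ gives

$$\mathbb Ee^{U}\le1\quad\Longrightarrow\quad\Pr\Big\{\sum_iU_i>L\Big\}\le e^{-L}.\tag{4}$$

**Lemma 2** (One entry). *The mean $\widehat p$ of $n$ independent Bernoulli$(p)$ variables is $(0.9,\beta)$-close to $p$ with probability at least $1-2e^{-n\beta/5}$.*

*Proof.* Let $X$ be Bernoulli$(p)$. Since $e^{0.18}\le1.2$ and $e^{-0.2}\le0.82$,

$$\mathbb Ee^{(0.9X-p)/5}\le e^{-0.2p}(1+0.2p)\le1,\qquad \mathbb Ee^{(0.9p-X)/5}\le e^{0.18p}(1-0.18p)\le1.$$

Apply (4) to both exponents with $L=n\beta/5$. □

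### 3.3 THE COVERAGE THEOREM

**Theorem 3** (Learned-mixture coverage). *Assume (1) and (2). With probability at least $1-\delta_{\mathrm w}$, the following statements hold at all stages.*

*(a) Program (3) has value at least $0.81/R$. In particular, its optimizers are admissible.*

*(b) Every admissible pair satisfies $v_h(z)\le2Rq_h(z)+\frac65\eta$ for all $z$.*

*(c) For every admissible pair, centralized policy $\omega$, measurable $g$ with values in $[0,1]$, and $k\ge1$,*

$$\mathbb E_{\mu_h^\omega}g\le\tfrac65S\eta+\big(2RJ\,\mathbb E_{\rho_h}g^k\big)^{1/k}.\tag{5}$$

*The procedure uses at most $HMn_{\mathrm{cal}}$ episodes. Apart from policy execution and decoder queries, its running time is polynomial in $H,M,F,S,n_{\mathrm{cal}}$ and the input bit length.*

The cases $k=1,2$ imply both inequalities of the source paper's Theorem 9, which have remainder $2S\eta$ and coefficient $5RJ$. The case $k=2$ implies its Theorem 2.

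*Proof.* By Lemma 2 and a union bound, every row $\widehat D_h(\phi,z)$ is $(0.9,\beta)$-close to $D_h(\phi,z)$, except with probability $2HMFSe^{-L_{\mathrm{cal}}}=\delta_{\mathrm w}$. The rest is deterministic.

(a) Apply Lemma 1 to (2), from $D$ to $\widehat D$, with $\sigma=0$. It says that $(w_h^\circ,0.81/R)$ satisfies (3).

(b) Apply Lemma 1 to an admissible pair, from $\widehat D$ to $D$, on row $(\phi^\star,z)$ with $\sigma=3\beta$. Since $0.81t\ge1/(2R)$,

$$\frac1{2R}\max D_h(\phi^\star,z)\le q_h(z)+5\beta.\tag{6}$$

Now use (1) and $10R\beta\le\eta/5$.

(c) For $K>0$, clip the target occupancy at $Kq_h$:

$$\bar\mu(\mathrm ds,j)=\sum_z\min\{p_h^\omega(z),Kq_h(z)\}\,O_h(\mathrm ds\mid z)\,\omega_h(j\mid s).$$

Then $\bar\mu\le\mu_h^\omega$, and $\bar\mu\le KJ\rho_h$ because $\omega_h\le1$. As $\bar\mu$ has mass at most one, Hölder's inequality gives $\int g\,\mathrm d\bar\mu\le(\int g^k\,\mathrm d\bar\mu)^{1/k}$. Bounding $g$ by one on the removed mass yields

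$$\mathbb E_{\mu_h^\omega}g\le\sum_z\big(p_h^\omega(z)-Kq_h(z)\big)_++\big(KJ\,\mathbb E_{\rho_h}g^k\big)^{1/k}.\tag{7}$$

For $K=2R$, part (b) bounds each summand by $\frac65\eta$.

Finally, the tables require $n_{\mathrm{cal}}\sum_hM_h$ episodes and $F$ decoder queries per episode. Each program has $M_h+1$ variables and $FS$ event constraints. Its coefficients are rational for rational inputs, and rational linear programs are solvable in time polynomial in their bit length (Khachiyan, 1979). □

**What the proof omits.** The original proof uses the same union bound, the same witness $w_h^\circ$, and the same true-decoder rows. The work between these steps changes as follows.

| Step | Source paper, Theorem 9 | This proof |
|---|---|---|
| Concentration | Bernstein's inequality, then linearization of its square root | Markov's inequality at a fixed exponent |
| A good solution exists | A calculation from two-sided bounds on mixtures and maxima | Lemma 1 |
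| Accepted weights cover | A second, different calculation | Lemma 1 again |
| Additive error | Rare-state split and a third calculation | Left in place |
| Change of measure | Integration and Cauchy–Schwarz on nonrare states | Inequality (7), for all $k$ |

The smaller constants come from omitting the split. An intermediate estimate in the original proof also implies (6).

## 4 From coverage to Nash guarantees

**Objective.** The game has known rewards $r_h\in[0,1]$ and unknown kernels $P_h^\star$. Let $V^{\pi,\nu}$ be the expected total reward of a Markov product pair. The pair $(\widehat\pi,\widehat\nu)$ is $\varepsilon$-Nash if

$$\mathrm{Gap}(\widehat\pi,\widehat\nu)=\sup_\pi V^{\pi,\widehat\nu}-\inf_\nu V^{\widehat\pi,\nu}\le\varepsilon.$$

**Fitted minimax.** We use the source paper's algorithm and fitting conditions. Start from $\widehat V_{H+1}=0$ and work backward. At stage $h$, draw $n_{\mathrm{pe}}$ contexts $X\sim\rho_h$ and label them by $Y=r_h(X)+\widehat V_{h+1}(S')$. The *real-successor route* observes $S'\sim P_h^\star(\cdot\mid X)$. The *model route* simulates $S'\sim\widehat P_h(\cdot\mid X)$.

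Let $\widehat Q_h$ minimize squared loss over a fixed class of at most $Q_\star$ functions with values in $[0,H-h+1]$. For every continuation that can arise, assume that some member is uniformly within $\tau$ of $\mathbb E[Y\mid X]$. Choose strategies $\widehat\pi_h(s),\widehat\nu_h(s)$ from which neither player gains more than $\gamma$ by deviating in the matrix $\widehat Q_h(s)$. Their payoff in that matrix is $\widehat V_h(s)$.

In the model route, $\widehat P_h$ comes from a class of at most $\Theta_\star$ kernels that contains $P_h^\star$ and has a common dominating measure. Its log likelihood on $n_{\mathrm{mle}}$ separate transitions with contexts from $\rho_h$ is within $\xi_{\mathrm{mle}}$ of the maximum. Given the libraries and weights, all buffers use fresh independent draws.

**Corollary 4** (Total episode count). *Fix $\varepsilon,\delta\in(0,1)$ and $\kappa\ge2RJ$. Put*

$$\eta=\frac{\varepsilon}{32SH^2},\qquad u=\frac{\varepsilon}{8H\sqrt\kappa},\qquad L_Q=\log\frac{8HQ_\star}{\delta},\qquad L_\Theta=2\log\frac{8H\Theta_\star}{\delta}+\xi_{\mathrm{mle}}.$$

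*Suppose that $N_{\mathrm{cover}}$ episodes produce libraries satisfying (1) and (2) with probability at least $1-\delta/4$. Assume $\tau\le u/\sqrt6$ and $\gamma\le\varepsilon/(8H)$, and take*

$$\delta_{\mathrm w}=\delta/4,\qquad n_{\mathrm{pe}}=\lceil64H^2L_Q/u^2\rceil,\qquad n_{\mathrm{mle}}=\lceil H^2L_\Theta/u^2\rceil.$$

*Then either route returns an $\varepsilon$-Nash pair with probability at least $1-\delta$, using*

$$N_{\mathrm{cover}}+O\left(HM+\frac{H^3MRSL_{\mathrm{cal}}}{\varepsilon}+\frac{H^5\kappa(L_Q+L_\Theta)}{\varepsilon^2}\right)$$

*episodes. The term $L_\Theta$ is absent in the real-successor route.*

Inequality (4) bounds the true Bellman error in $L_2(\rho_h)$ for both routes. Theorem 3 carries that bound to every deviation, and a telescoping sum bounds the gap. Appendix A gives the complete proof.

Taking $\kappa=5RJ$ gives the source paper's Corollary 11. With $R=S$ and $M\le H^2S^2$, the count becomes

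$$N_{\mathrm{cover}}+O\left(\frac{H^5S^4L_{\mathrm{cal}}}{\varepsilon}+\frac{H^5SJ(L_Q+L_\Theta)}{\varepsilon^2}\right),$$

which gives its Corollaries 4 and 12.

## 5 Sharper remainders and imperfect decoders

The first refinement recovers the source paper's Corollary 10, which it uses for constant-precision calibration.

**Corollary 5** (Remainder from rare states). *On the event of Theorem 3, with the quantifiers of part (c),*

$$\mathbb E_{\mu_h^\omega}g\le\Pr\nolimits_\omega\{v_h(Z_h)<2\eta\}+\big(5RJ\,\mathbb E_{\rho_h}g^k\big)^{1/k}.$$

*Proof.* If $v_h(z)\ge2\eta$, part (b) gives $v_h(z)\le2Rq_h(z)+\frac35v_h(z)$, so $v_h(z)\le5Rq_h(z)$. These states contribute nothing to the sum in (7) when $K=5R$. □

The second treats a form of decoder misspecification, which the source paper leaves to further work in its Appendix Q.

**Corollary 6** (Imperfect decoders). *Keep (1) and (2), but drop the assumption $\phi^\star\in\Phi$. Suppose that at each stage some $\phi\in\Phi$ satisfies $\Pr_{\psi_{h,i}}\{\phi(S_h)\ne Z_h\}\le\alpha$ for every $i$. Then Theorem 3 holds with $\frac65\eta$ replaced by $\frac65\eta+4R\alpha$, so the remainder in (5) is $S(\frac65\eta+4R\alpha)$.*

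*Proof.* Part (a) is unchanged. The argument for (6), on row $(\phi,z)$, gives

$$\frac1{2R}\max D_h(\phi,z)\le w\cdot D_h(\phi,z)+5\beta.$$

The rows $D_h(\phi,z)$ and $D_h(\phi^\star,z)$ are $(1,\alpha)$-close. Lemma 1 therefore gives (6) with slack $5\beta+2\alpha$. Parts (b) and (c) follow as before. □

## 6 Related Work

**Covers and calibration.** The calibration program, the coverage theorem, the bound $R\le\min\{M,S\}$, and the Nash consequences are due to Anonymous (2027). Theirs is the only earlier proof of the theorem that we know. Rohatgi & Foster (2025) supply the cover construction used there. Our contribution is the shorter analysis and the extensions that it permits.

**Relative error and exponential moments.** For $\theta<1$, our closeness relation reparametrizes a bound on the symmetric distance $|x-y|/(\nu+x+y)$ of Haussler (1992). Li et al. (2001) and Har-Peled & Sharir (2011) study the associated sampling guarantees. Lemma 2 is a Chernoff (1952) bound at a fixed exponent. Organizing arguments around (4) follows Zhang (2006) and Grünwald et al. (2023), and the fitting estimates in Appendix A are standard instances. Comparing sampled and population feasible sets is also familiar in stochastic programming (Oliveira & Thompson, 2017).

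**Clipping and Bellman errors.** Clipping an occupancy at a multiple of the data distribution appears in Huang et al. (2023). Amortila et al. (2024, Proposition 3.1) prove a second-moment change of measure with an additive remainder and no reachability assumption. Inequality (7) is a one-stage use of these ideas. The telescoping identity in Appendix A.3 is the usual one for Bellman errors (Xie & Jiang, 2020), applied to the unilateral deviations that govern offline games (Cui & Du, 2022).

## 7 Conclusion

Once frequencies and probabilities are compared symmetrically, feasibility of the calibration program and coverage of its output are the same inequality. Clipping turns that inequality into a change of measure for every policy. This proves the learned-mixture theorem at its original sample count, with smaller constants. The orders of the episode bounds are unchanged, and we have not revisited the source paper's separate lower bounds or oracle implementations.

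## A Complete proofs for the Nash guarantee

Theorem 3 does not depend on this appendix. Throughout, $\|\cdot\|$ denotes the $L_2(\rho_h)$ norm.

### A.1 A coverage factor always exists

We reproduce the source paper's observation. Uniform weights satisfy (2) with $R=M$. For $R=S$, choose for each latent state $z$ a member $i_z$ that visits it most often. For any set $E$ of observations and any member $i$, common emissions give

$$\Pr\nolimits_{\psi_{h,i}}(S_h\in E)\le\sum_zp_h^{\psi_{h,i_z}}(z)\,O_h(E\mid z)\le\sum_z\Pr\nolimits_{\psi_{h,i_z}}(S_h\in E).$$

Hence the equal mixture of $i_1,\dots,i_S$ satisfies (2) with $R=S$.

### A.2 The two fitting estimates

**Regression.** Condition on the libraries, weights, fitted models, and later-stage buffers. The stage-$h$ examples are then i.i.d., with $Y\in[0,H]$. Let $f^\star(X)=\mathbb E[Y\mid X]$. For a class member $f$, put

$$\ell_f=(f(X)-Y)^2-(f^\star(X)-Y)^2,\qquad a_f=\mathbb E\ell_f=\|f-f^\star\|^2.$$

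We have $|\ell_f|\le H^2$, and factoring the difference of squares gives $\mathbb E\ell_f^2\le4H^2a_f$. Set $\lambda=1/(8H^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\pm\lambda\ell_f}\le\exp(\pm\lambda a_f+\lambda a_f/2).$$

Thus (4) applies to $\lambda(a_f/2-\ell_f)$ and to $\lambda(\ell_f-3a_f/2)$. Except with probability $2Q_\star e^{-L_Q}=\delta/(4H)$, all sample means $\bar\ell_f$ satisfy

$$\frac{a_f}2-\frac{8H^2L_Q}{n_{\mathrm{pe}}}\le\bar\ell_f\le\frac{3a_f}2+\frac{8H^2L_Q}{n_{\mathrm{pe}}}.$$

The fit $\widehat Q_h$ minimizes $\bar\ell_f$, and some member has $a_f\le\tau^2$. Therefore

$$\|\widehat Q_h-f^\star\|^2\le3\tau^2+\frac{32H^2L_Q}{n_{\mathrm{pe}}}\le u^2.\tag{8}$$

**Likelihood.** Condition on the libraries and weights, and identify kernels with their densities. For a candidate $P$, put

$$a_P=\mathbb E_{X\sim\rho_h}\int\Big(\sqrt{P(\cdot\mid X)}-\sqrt{P_h^\star(\cdot\mid X)}\Big)^2,\qquad U=\frac12\log\frac{P(S'\mid X)}{P_h^\star(S'\mid X)}+\frac{a_P}2,$$

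where $S'\sim P_h^\star(\cdot\mid X)$ and $U=-\infty$ is allowed. Then $\mathbb Ee^U=(1-a_P/2)e^{a_P/2}\le1$.

Apply (4) to every candidate with $L=\log(8H\Theta_\star/\delta)$. The log-likelihood ratio of $\widehat P_h$ to $P_h^\star$ is at least $-\xi_{\mathrm{mle}}$. Hence $n_{\mathrm{mle}}\,a_{\widehat P_h}\le L_\Theta$, except with probability $\delta/(8H)$.

For probability densities $P,P'$ and any $V$ with values in $[0,H]$, Cauchy–Schwarz gives

$$\Big|\int(P-P')V\Big|\le\frac H2\int|P-P'|\le H\Big(\int\big(\sqrt P-\sqrt{P'}\big)^2\Big)^{1/2}.$$

Consequently,

$$\|(\widehat P_h-P_h^\star)\widehat V_{h+1}\|\le H\sqrt{L_\Theta/n_{\mathrm{mle}}}\le u.\tag{9}$$

### A.3 Proof of Corollary 4

The cover event, the event of Theorem 3, and the fitting events at all stages hold together with probability at least $1-\delta$. Define the true Bellman error

$$e_h=\widehat Q_h-r_h-P_h^\star\widehat V_{h+1},\qquad|e_h|\le H.$$

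In the real-successor route, (8) gives $\|e_h\|\le u$. In the model route, (8) and (9) give $\|e_h\|\le2u$. Applying (5) with $g=|e_h|/H$ and $k=2$ shows that every centralized policy satisfies

$$\mathbb E_{\mu_h^\omega}|e_h|\le\tfrac65SH\eta+2u\sqrt\kappa.\tag{10}$$

For any Markov product pair, telescoping gives

$$V^{\pi,\nu}-\mathbb E\widehat V_1(S_1)=\sum_h\mathbb E_{\pi,\nu}\big[r_h+\widehat V_{h+1}(S_{h+1})-\widehat V_h(S_h)\big]=\sum_h\mathbb E_{\pi,\nu}\big[\widehat Q_h-\widehat V_h-e_h\big].$$

The mean of $\widehat Q_h-\widehat V_h$ is at most $\gamma$ under $(\pi,\widehat\nu)$ and at least $-\gamma$ under $(\widehat\pi,\nu)$. Both pairs are centralized policies. Subtract their identities, use (10), and take the supremum over $\pi,\nu$:

$$\mathrm{Gap}(\widehat\pi,\widehat\nu)\le2H\big(\gamma+\tfrac65SH\eta+2u\sqrt\kappa\big)\le\frac\varepsilon4+\frac{3\varepsilon}{40}+\frac\varepsilon2<\varepsilon.$$

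The episode count is at most $N_{\mathrm{cover}}+HMn_{\mathrm{cal}}+Hn_{\mathrm{pe}}+Hn_{\mathrm{mle}}$, with the last term only in the model route. Substituting the sample sizes gives the stated bound. □
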